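# Learning Generic Fitness Landscapes from Arbitrary Populations, Given Precise Fitness Values

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers learning a fitness function on binary strings when the learner cannot choose which strings are evaluated. The function is a weighted sum of $s$ unknown binary features of a string of length $L$. We assume that the weights are generic, which holds with high probability after a small random perturbation, and that fitness values are read to polynomially many bits. Nothing is assumed about the strings. When the features are the gates of a threshold circuit of any depth and fan-in, we give a polynomial time algorithm that predicts the fitness of all but polynomially many strings of any sequence. This covers generic embedded and hierarchical landscapes, weighted MAXSAT, regression forests, and networks with one rectified hidden layer and a linear output. When the features are parities of any order, a second algorithm requests polynomially many evaluations and never predicts wrongly. No exponent depends on the order of epistasis. If one-way functions exist, the first result fails when only $s^{1-\epsilon}$ bits are read.

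## 1 Introduction

An evolutionary algorithm leaves behind a record of strings and their fitness values. The record is shaped by selection, recombination and the constraints of the problem, so it is neither a designed experiment nor a uniform sample. Any method that builds a model of the fitness function from a population must work with data of this kind.

Heckendorn and Wright (2004) showed how to recover a function of bounded epistasis from designed experiments, which they call probes. They closed by contrasting probes with populations. A probe isolates one interaction, whereas in a population each interaction is obscured by all the others. For overlapping blocks, they regarded rigorous bounds for population methods as very difficult to obtain.

This paper gives such bounds for every population, under two assumptions: each building block contributes to fitness with its own generic weight, and fitness is read precisely. The main result (Theorem 7) allows building blocks to be threshold functions of the loci and of other building blocks, with any size, overlap and depth. Its algorithm takes polynomial time per string and makes polynomially many prediction mistakes over an entire run. A second result (Theorem 9) treats functions with few nonzero Walsh coefficients.

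Both algorithms produce a predictor rather than a list of blocks, since an arbitrary population need not determine the blocks. For embedded landscapes and mutated populations, the linkage hypergraph can then be read from the predictor (Corollary 11).

## 2 Background

Perturbation methods for linkage were developed by Munetomo and Goldberg (1999) and by Kargupta and Park (2001). Heckendorn and Wright (2004) unified them and found all Walsh coefficients with $O(L^2\log L)$ expected evaluations when there are $O(L)$ randomly placed subfunctions of fixed order. Nearly optimal bounds for sparse functions are due to Choi et al. (2011) and, in the basis of conjunctions, to Erginbas et al. (2026). All of these algorithms choose their own strings.

Much less is known without that freedom. A function with epistasis of order $k$ can be fitted by linear regression in time $L^{O(k)}$. There is cryptographic evidence that even one Boolean subfunction of growing order cannot be learned efficiently from random strings (Vardi, 2026). There is similar evidence for intersections of threshold functions under arbitrary distributions (Klivans and Sherstov, 2009). Some assumption is therefore needed.

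A common assumption is that the instance has been randomly perturbed. The closest earlier result is that of Kocaoglu et al. (2014). They recover a function with $s$ generic nonzero Walsh coefficients from uniformly random strings in time polynomial in $L$ and $2^s$. Theorem 9 is polynomial in $s$ and needs no distribution, although it asks for more precision and returns a predictor.

Other positive results also restrict the distribution. Kalai et al. (2009) learn decision trees under perturbed product distributions. Awasthi et al. (2021) learn perturbed networks with one rectified hidden layer under Gaussian inputs. In the other direction, Daniely et al. (2023) prove conditional hardness for perturbed networks of depth two on binary strings when the output unit is also rectified. Theorem 7 shows that with a linear output and precise values, such networks are learnable under every distribution on binary strings. We know of no earlier polynomial time, distribution-free result for these networks, or for generic sums of threshold functions or of long clauses.

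Several of our tools are borrowed.

- Extracting integer relations from generic numbers by lattice reduction goes back to Lagarias and Odlyzko (1985) and Frieze (1986). Song et al. (2021) use it for noiseless learning.
- Section 5 is a version of the first step of the attack of Nguyen and Stern (1999) on hidden subset sums. Coron and Gini (2020) go on to recover the hidden bits from the equations $y^2=y$ when those bits are random.
- The convex set of Section 6 is a first-level theta body relaxation (Gouveia et al., 2010). Weighting gates geometrically to turn a circuit into a quadratic energy is familiar from Hopfield networks (Parberry, 1994).
- Predicting by maximizing a learned score follows Collins (2002). Bounding mistakes by the ellipsoid method follows Maass and Turán (1994).
- Section 8 combines the classical lifting of idempotents with the subgroup argument of Helmbold et al. (1992).

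Lattice reduction reveals the features only up to an unknown linear map, and on an arbitrary population we have no way to undo that map. The new step is to show that prediction does not require undoing it.

## 3 Notation and the Prediction Model

Let $\mathcal B=\{0,1\}^L$. A string is also used as a mask, that is, as the set of loci at which it is 1. We write $[E]$ for 1 if $E$ is true and 0 otherwise, and $\mathbf 1$ for the all-ones vector. For matrices, $\langle P,U\rangle=\sum_{i,j}P_{ij}U_{ij}$, and $U\succeq0$ means that $U$ is symmetric and positive semidefinite. Rational arrays are congruent modulo $q$ if every entry of their difference lies in $q\mathbb Z$.

A **reading** of $f(x)$ is a rational number $\tilde f(x)$ with $|\tilde f(x)-f(x)|\le\eta$. The errors may be chosen by an adversary.

We use the mistake-bound model of Littlestone (1988). Strings arrive one at a time, and each may depend on $f$ and on everything that has happened so far. The learner predicts the fitness of the string and then receives a reading. It is given $L$, the number $s\ge2$ of features, and the rational number $\eta>0$. **Polynomial time** means time per string polynomial in $L$, $s$, and the bit lengths of $\eta$ and the readings.

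Two constants are used throughout:
$$\Delta=(s+1)!,\qquad H=9(s+1)^2\,2^{s+1}\Delta .$$
Both have $O(s\log s)$ bits.

For a rational vector $v$, $\mathrm{Round}(v)$ replaces each entry by a nearest fraction with denominator at most $\Delta$. Continued fractions compute it in polynomial time. Distinct fractions of this kind differ by at least $\Delta^{-2}$. So if the entries of $u$ are such fractions, then
$$\|v-u\|_\infty<\frac1{2\Delta^2}\quad\Longrightarrow\quad \mathrm{Round}(v)=u. \tag{1}$$

## 4 Feature Landscapes

A **feature landscape** is a function
$$f(x)=w_0+\sum_{j=1}^s w_j\,y_j(x)$$
with unknown **features** $y_j:\mathcal B\to\{0,1\}$ and unknown real **weights** $w_j$. We put $y_0=1$ and $y(x)=(y_0(x),\dots,y_s(x))^T$.

It is a **threshold landscape** if
$$y_j(x)=[\,\ell_j(x,y_1(x),\dots,y_{j-1}(x))\ge0\,]$$
for some real affine functions $\ell_1,\dots,\ell_s$.

It is a **parity landscape** if $y_j(x)=a_j\cdot x \bmod 2$ for some masks $a_j$. Since $(-1)^{a_j\cdot x}=1-2y_j(x)$, these are the functions with at most $s$ nonzero Walsh coefficients apart from the constant one.

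**Lemma 1** *(Examples)* *The following are threshold landscapes.*

1. *A weighted MAXSAT instance with $s$ clauses of any lengths, and a polynomial in the bits with $s$ monomials of any degrees.*
2. *A sum of decision trees with $s$ real-valued leaves in total.*
3. *A hierarchy of $m$ blocks, with $s\le m2^k$. Each block has at most $k$ inputs, which are loci or output bits of earlier blocks. One table gives its output bit and another its payoff. Fitness is the total payoff, and the weights are the entries of the payoff tables.*
4. *A network $w_0+\sum_{j=1}^m v_j\max(0,\,b_j+\sum_iW_{ji}x_i)$, with $s=m(L+1)$ and weights $v_jb_j$ and $v_jW_{ji}$.*

**Proof:** Conjunctions and disjunctions of literals are threshold functions, which gives 1 and 2.

For 3, take one feature for each row of each block, indicating that the inputs match that row. An output bit is a sum of such features. So the number of inputs that match a row is affine in $x$ and the earlier features, and the row's feature is a threshold of this number.

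For 4, take the features $g_j=[b_j+\sum_iW_{ji}x_i\ge0]$ and $g_jx_i=[g_j+x_i\ge2]$. □

When all inputs are loci, case 3 is the embedded landscape of Heckendorn and Wright, which includes the NK landscape. The general case includes hierarchies like that of Watson et al. (1998), although their payoffs must be perturbed to meet the next definition.

The weights are **$\gamma$-generic** if
$$\Big|\sum_{j=1}^s c_jw_j\Big|>\gamma\quad\text{for every nonzero } c\in\mathbb Z^s \text{ with } \|c\|_\infty\le H.$$
This condition involves neither the features nor $w_0$. In Sections 5 to 9 we assume:

> **(G)** For some $\gamma>0$, the weights are $\gamma$-generic and $\eta\le\gamma/H$.

**Lemma 2** *(Perturbed Weights)* *Let $w_1,\dots,w_s$ be independent with densities at most $\phi$, where $\phi\ge1$. With probability at least $1-\delta$ they are $\gamma$-generic for $\gamma=\delta/(2\phi(2H+1)^s)$. Thus readings with $O(s^2\log s+\log(\phi/\delta))$ bits after the binary point suffice for (G).*

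**Proof:** Fix $c$ and an index $j$ with $c_j\ne0$, and condition on the other weights. The inequality fails only if $w_j$ lies in an interval of length at most $2\gamma$. Sum over the fewer than $(2H+1)^s$ choices of $c$. □

The lemma applies to arbitrary weights after each receives a small independent uniform or Gaussian perturbation. It also applies to case 4 when all network parameters are independent with densities at most $\phi$. Indeed, with probability at least $1-\delta$ every $|v_j|$ is at least $\delta/(2m\phi)$. Given such $v_j$, the weights are independent with densities at most $2m\phi^2/\delta$.

## 5 Codes

Both algorithms keep a list of **reference strings** $x^1,\dots,x^n$ and their readings. The vectors $y(x^i)$ will be linearly independent, so $n\le s+1$. Let $R$ be the $(s+1)\times n$ matrix with these columns. The learner does not know $R$.

If $y(x)=Ru$, then $u$ is the **code** of $x$. If there is no such $u$, then $x$ is **new**. Row 0 of $R$ is $\mathbf 1^T$, so the entries of a code sum to 1. The code of $x^i$ is the unit vector $e_i$.

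**Lemma 3** *(Code Size)* *There are an integer $D$ with $1\le D\le\Delta$ and a matrix $C$ with $CR=I$ such that, for every 0/1 vector $b$, the vector $DCb$ is integral with entries at most $\Delta$ in absolute value. In particular this holds for every column of $DC$, and for $Du$ whenever $u$ is a code.*

**Proof:** Choose $n$ rows of $R$ that form a nonsingular matrix $R_0$. Let $D=|\det R_0|$, and let $C$ be $R_0^{-1}$ padded with zero columns. An $n\times n$ matrix of zeros and ones has determinant at most $n!\le\Delta$ in absolute value. The claim follows from Cramer's rule and $u=Cy(x)$. □

If $x$ has code $u$, then $f(x)=\sum_iu_if(x^i)$. Hence
$$\Big|f(x)-\sum_iu_i\tilde f(x^i)\Big|\le (s+1)\Delta\eta\le\gamma. \tag{2}$$
Our algorithms predict codes. A **mistake** occurs when the string is new or the predicted code is wrong. Otherwise (2) gives the fitness to within $\gamma$, and gives it exactly if the readings are exact.

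A small example: Let $f=w_1x_1x_2+w_2x_2x_3$, with reference strings 000, 110 and 011. The string 111 has code $(-1,1,1)$. The learner can discover this from the identity $f(111)=-f(000)+f(110)+f(011)$, without knowing either feature. The next theorem says that such identities can always be found and are never accidental.

**Theorem 4** *(Decoding)* *Under (G), there is a polynomial time procedure* DECODE *that takes readings of the reference strings and of $x$, and returns the code of $x$ or correctly reports that $x$ is new.*

**Proof:** Let $d_i=y(x^i)-y(x)$ and $r_i=\tilde f(x^i)-\tilde f(x)$. Then $d_i$ has entries in $\{-1,0,1\}$, its entry 0 is zero, and $|r_i-w\cdot d_i|\le2\eta$.

Apply the algorithm of Lenstra et al. (1982) to the rank $n$ lattice
$$\{(z,\ z\cdot r/\eta): z\in\mathbb Z^n\}.$$
In polynomial time it returns a nonzero vector at most $2^{n}$ times as long as a shortest one. Let $\rho=3(s+1)2^{s+1}\Delta$, so that $H=3(s+1)\rho$.

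Suppose $x$ has code $u$. Then $z=Du$ is a nonzero integer vector with $\sum z_id_i=0$. Its lattice vector has length at most $3\|z\|_1\le3n\Delta$. So the returned vector has length at most $\rho$.

Conversely, suppose the returned vector $(z,z\cdot r/\eta)$ has length at most $\rho$. The integer vector $c=\sum z_id_i$ satisfies $\|c\|_\infty\le n\rho\le H$ and
$$|w\cdot c|\le\eta\rho+2\eta n\rho\le H\eta\le\gamma.$$
Genericity gives $c=0$, that is, $Rz=(\sum_i z_i)\,y(x)$. Since $Rz\ne0$, the sum $\sum_i z_i$ is nonzero, and $z/\sum_iz_i$ is the code of $x$. □

## 6 The Moment Body

We would like to search over the vectors $u$ for which $Ru$ lies in the unit cube, but $R$ is unknown. This section builds a known convex set that serves the same purpose.

Let $\mathcal S$ be the linear span of the matrices $uu^T$ for some collection of codes that includes $e_1,\dots,e_n$. The **moment body** of $\mathcal S$ is
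$$K(\mathcal S)=\{U\in\mathcal S:\ U\succeq0,\ \mathbf 1^TU\mathbf 1=1\}.$$
It contains $I/n$. It also contains $uu^T$ for every code $u$ with $uu^T\in\mathcal S$.

**Lemma 5** *(Hidden Cube)* *Let $U\in K(\mathcal S)$ and $Z=RUR^T$. Then $Z\succeq0$, $Z_{00}=1$, and $Z_{jj}=Z_{0j}\in[0,1]$ for all $j$. Column 0 of $Z$ is $RU\mathbf 1$. The entries of $U$ are at most $(s+1)^2\Delta^2$ in absolute value.*

**Proof:** For a code $u$ we have $Ruu^TR^T=yy^T$ for a 0/1 vector $y$ with $y_0=1$. This matrix satisfies $Z_{jj}=Z_{0j}$. The equation is linear in $U$, so it holds throughout $\mathcal S$.

Clearly $Z\succeq0$. Since row 0 of $R$ is $\mathbf 1^T$, we have $Z_{00}=\mathbf 1^TU\mathbf 1=1$, and column 0 of $Z$ is $RU\mathbf 1$. From $Z_{0j}^2\le Z_{00}Z_{jj}=Z_{0j}$ we get $Z_{0j}\in[0,1]$. So all entries of $Z$ lie in $[-1,1]$, and the last claim follows from $U=CZC^T$. □

A **score** is a tuple $\Theta=(\Theta_0,\dots,\Theta_L)$ of $n\times n$ matrices. Write $\Theta(x)=\Theta_0+\sum_{i=1}^Lx_i\Theta_i$. The next theorem says that for one fixed score, maximizing over the moment body evaluates the hidden circuit.

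**Theorem 6** *(Exact Score)* *For a threshold landscape and a fixed list of reference strings, there is a score $\Theta^*$ with the following property. For every $\mathcal S$, every $U\in K(\mathcal S)$, and every string $x$ with code $u$,*
$$\langle\Theta^*(x),\,uu^T-U\rangle\ \ge\ 6\Delta^2\,\|U\mathbf 1-u\|_\infty .$$
*The entries of $\Theta^*$ are integers with $O(s(L+s)\log(L+s))$ bits.*

**Proof:** Every threshold function of $N$ bits has a representation with integer coefficients of $O(N\log N)$ bits (Muroga et al., 1961). Doubling such a representation and adding 1, we obtain integer affine forms
$$\lambda_j=b_j(x)+\sum_{1\le i<j}a_{ji}\,y_i(x)$$
with $\lambda_j\ge1$ when $y_j(x)=1$ and $\lambda_j\le-1$ when $y_j(x)=0$. Here $b_j$ is affine in $x$. Let $A\ge1$ be an integer that bounds the sum of the absolute values of the coefficients of each form. We may take $\log A=O((L+s)\log(L+s))$.

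Fix $x$ and $U$, and write $y=y(x)$ and $Z=RUR^T$. Define
$$q_j(Z)=b_j(x)Z_{0j}+\sum_{1\le i<j}a_{ji}Z_{ij},\qquad t_j=|Z_{0j}-y_j|,\qquad T_j=t_1+\dots+t_j,$$
with $T_0=0$. Note that $q_j(yy^T)=y_j\lambda_j$.

By Lemma 5, $Z$ is the Gram matrix of vectors $z_0,\dots,z_s$ with $\|z_0\|=1$ and $\|z_j\|^2=z_0\cdot z_j\in[0,1]$. Let $\xi_j=z_j-y_jz_0$. Checking the two values of $y_j$ gives
$$\|\xi_j\|^2=t_j,\qquad \xi_j\cdot z_0=(1-2y_j)\,t_j.$$
Let $h_j=\sum_{1\le i<j}a_{ji}\xi_i$. Then $|z_0\cdot h_j|\le AT_{j-1}$ and $\|h_j\|^2\le A^2T_{j-1}$. Also $\lambda_j(\xi_j\cdot z_0)\le-t_j$, by the sign condition on $\lambda_j$. Therefore
$$\begin{aligned}
q_j(Z)&=(y_jz_0+\xi_j)\cdot(\lambda_jz_0+h_j)\\
&=y_j\lambda_j+\lambda_j(\xi_j\cdot z_0)+y_j(z_0\cdot h_j)+\xi_j\cdot h_j\\
&\le y_j\lambda_j-t_j+AT_{j-1}+\tfrac12\big(t_j+A^2T_{j-1}\big).
\end{aligned}$$
With $\beta=1+3A^2$, this gives
$$2\big(q_j(yy^T)-q_j(Z)\big)\ \ge\ t_j-3A^2T_{j-1}\ =\ T_j-\beta T_{j-1}.$$

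Multiply by $\beta^{s-j}$ and sum over $j$. The right side telescopes to $T_s$. The linear function $2\sum_j\beta^{s-j}q_j(\cdot)$ has the form $\langle Q(x),\cdot\rangle$, where $Q(x)=Q_0+\sum_ix_iQ_i$ for integer matrices $Q_i$ that depend only on the circuit. Thus
$$\langle R^TQ(x)R,\ uu^T-U\rangle=\langle Q(x),\ yy^T-Z\rangle\ \ge\ T_s .$$

By Lemma 5, $\|R(U\mathbf 1-u)\|_1=T_s$. Applying $C$ gives $\|U\mathbf 1-u\|_\infty\le\Delta T_s$. So $\Theta^*_i=6\Delta^3R^TQ_iR$ has the stated property. Its entries are at most $12\Delta^3s\beta^sA$ in absolute value. □

## 7 Predicting Threshold Landscapes

The algorithm of Figure 1 searches for $\Theta^*$. It uses two standard facts.

**Semidefinite optimization** (Grötschel et al., 1988; stated in this form by de Klerk and Vallentin, 2016). Let $K$ be the set of positive semidefinite matrices in a rational affine space. Suppose we are given a rational point of $K$ and two positive rational radii such that, within the affine space, $K$ contains the smaller ball about that point and is contained in the larger. Then for any rational linear objective, a rational point of $K$ whose value is within 1 of the maximum can be found in deterministic polynomial time.

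This applies to $K(\mathcal S)$ with the point $I/n$. In the Frobenius norm, the inner radius $1/n$ is valid because all eigenvalues of $I/n$ equal $1/n$. The outer radius $2(s+1)^3\Delta^2$ is valid by Lemma 5.

**Ellipsoid search** (Grötschel et al., 1988, Theorem 3.2.1). Suppose an unknown ball of known radius $r\le1$ lies within a known distance $\Gamma\ge2$ of the origin in $\mathbb R^d$. The central-cut ellipsoid method proposes a rational point $\Theta$. It may be answered with a **cut**, which is a rational vector $g$ such that $g\cdot\Theta'>g\cdot\Theta$ for every $\Theta'$ in the ball. It then proposes another point. It can receive at most $O(d^2\log(d\Gamma/r))$ cuts. Its points have bit length polynomial in $d$ and $\log(\Gamma/r)$, and each update takes polynomial time.

We regard scores as points of $\mathbb R^d$ with $d=(L+1)n^2$. We take $r=1/(2d(s+1)^2\Delta^2)$, and take $\Gamma$ to exceed by 2 the bound on $\|\Theta^*\|_2$ that Theorem 6 supplies.

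```
PREDICT-THRESHOLD
    make the first string the only reference string; RESET
    for each further string x do
        U ← a point of K(S) at which ⟨Θ(x), U⟩ is within 1 of its maximum
        predict the code Round(U·1)
        receive a reading of x;  u ← DECODE(x)
        if x is new then
            add x to the reference strings; RESET                      (a)
        else if the predicted code is not u then
            if uuᵀ ∉ S then
                S ← span(S, uuᵀ)                                       (b)
            else
                E ← uuᵀ − U
                give the cut (E, x₁E, ..., x_L E) to the ellipsoid search
                Θ ← its next point                                     (c)
            end if
        end if
    end for

RESET
    S ← the space of diagonal n×n matrices
    restart the ellipsoid search;  Θ ← its first point
```

Figure 1: The prediction algorithm for threshold landscapes.

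### 7.1 Complexity Analysis

**Theorem 7** *(Threshold Landscape Prediction)* *Let $f$ be a threshold landscape with $s$ features, and assume (G). On every sequence of strings,* PREDICT-THRESHOLD *runs in deterministic polynomial time and makes at most*
$$O\big(L^2s^6(L+s)\log(L+s)\big)$$
*mistakes in total. It predicts every other fitness value to within $\gamma$.*

**Proof:** By Theorem 4, DECODE is always correct, so the reference vectors remain linearly independent. Call the period between resets an **epoch**. There are at most $s+1$ epochs. Apart from the first string, each mistake leads to exactly one of the lines (a), (b) and (c).

Fix an epoch. The matrix $R$ and the score $\Theta^*$ do not change during it. Line (a) occurs at most once. Line (b) increases $\dim\mathcal S$, so it occurs at most $n^2$ times.

Consider line (c), and let $g=(E,x_1E,\dots,x_LE)$. For every score $\Theta'$ we have $g\cdot\Theta'=\langle\Theta'(x),uu^T-U\rangle$. Since $uu^T\in K(\mathcal S)$ and $U$ is within 1 of the maximum,
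$$g\cdot\Theta\le1.$$
Since $\mathrm{Round}(U\mathbf 1)\ne u$, Lemma 3 and (1) give $\|U\mathbf 1-u\|_\infty\ge1/(2\Delta^2)$. Theorem 6 then gives
$$g\cdot\Theta^*\ge3.$$
By Lemma 5, the entries of $g$ are at most $2(s+1)^2\Delta^2$ in absolute value, so $\|g\|_2\le1/r$. Every $\Theta'$ within distance $r$ of $\Theta^*$ therefore has $g\cdot\Theta'\ge2>g\cdot\Theta$.

Thus $g$ is a cut for the ball of radius $r$ about $\Theta^*$. This ball does not depend on $\mathcal S$, so earlier cuts remain valid after line (b). Hence line (c) occurs at most
$$O\big(d^2\log(d\Gamma/r)\big)=O\big(L^2s^4\cdot s(L+s)\log(L+s)\big)$$
times in the epoch. Multiplying by $s+1$ gives the mistake bound.

The space $\mathcal S$ is spanned by at most $n^2$ matrices of polynomial bit length, and $\Theta$ has polynomial bit length. So each step takes polynomial time. The accuracy claim is (2). □

By Lemmas 1 and 2, the theorem applies with high probability to randomly perturbed members of all four families, given readings with polynomially many bits. For a hierarchy of $m$ blocks of order $k$, the bounds are polynomial in $L$ and the table size $m2^k$.

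## 8 Predicting Functions with Few Walsh Coefficients

The parity of two or more loci is not a threshold function, so parity landscapes need a different method. Here a stronger guarantee is possible. The learner may **request** a reading instead of predicting, and all the predictions that it does make are correct.

Modulo 2, the vector $y(x)$ is linear in $(1,x)$. Higher powers of 2 are reached by squaring. For an integer $z$, a bit $b$ and $j\ge1$,
$$z\equiv b\pmod{2^j}\quad\Longrightarrow\quad z^2\equiv b\pmod{2^{j+1}}. \tag{3}$$
The learner cannot square the hidden coordinates $Rv$ of a vector $v$. However, their squares are linear in $vv^T$, and a linear map can be applied to any combination of arguments at which its values are known.

Let $J$ be the least integer with $2^J>2\Delta^3$. The algorithm of Figure 2 keeps lists $\Lambda_0,\dots,\Lambda_{J-1}$ of pairs, each made of a **key** and a code.

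```
PREDICT-PARITY
    request a reading of the first string and make it the only reference string
    empty all lists
    for each further string x do
        κ ← (1, x)
        for j ← 0 to J−1 do
            let (κ₁, u₁), (κ₂, u₂), ... be the pairs in Λ_j
            if κ ≡ Σ μᵢκᵢ (mod 2^(j+1)) for some integers μᵢ then
                v ← Σ μᵢuᵢ with entries reduced modulo 2^(j+1)
                κ ← vvᵀ
            else
                request a reading of x;  u ← DECODE(x)
                if x is new then add x to the reference strings; empty all lists
                else add (κ, u) to Λ_j
                go on to the next string
            end if
        end for
        predict the code v − 2^J · Round(v / 2^J)
    end for
```

Figure 2: The prediction algorithm for parity landscapes.

**Lemma 8** *(Lifting)* *Assume (G). The vector $v$ computed for $x$ in step $j$ satisfies $Rv\equiv y(x)\pmod{2^{j+1}}$.*

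**Proof:** Define linear maps with integer coefficients by
$$\Phi_0(\kappa_0,x)=(\kappa_0,\ a_1\cdot x,\dots,a_s\cdot x),\qquad \Phi_j(V)=\mathrm{diag}(RVR^T)\quad(j\ge1).$$
We use induction on $j$, for all strings of an epoch at once. First, the key with which $x$ enters step $j$ satisfies
$$\Phi_j(\kappa)\equiv y(x)\pmod{2^{j+1}}. \tag{4}$$
For $j=0$ this is the definition of a parity feature. For $j\ge1$ the key is $vv^T$, where $Rv\equiv y(x)\pmod{2^j}$ by induction. The entries of $\Phi_j(vv^T)$ are the squares of those of $Rv$, so (3) gives (4).

Each pair in $\Lambda_j$ came from a string that entered step $j$ in this epoch. By (4) it satisfies $\Phi_j(\kappa_i)\equiv Ru_i$. Integer matrices preserve congruences, so modulo $2^{j+1}$ the new vector $v$ satisfies
$$Rv\equiv\sum_i\mu_iRu_i\equiv\Phi_j\Big(\sum_i\mu_i\kappa_i\Big)\equiv\Phi_j(\kappa)\equiv y(x).\qquad\Box$$

**Theorem 9** *(Parity Landscape Prediction)* *Let $f$ be a parity landscape with $s$ features, and assume (G). On every sequence of strings,* PREDICT-PARITY *runs in deterministic polynomial time and requests $O(sL+s^5\log^2s)$ readings in total. It predicts every other fitness value to within $\gamma$.*

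**Proof:** Suppose a prediction is made for $x$, and write $y=y(x)$. By Lemma 8, $Rv=y+2^Jh$ for an integer vector $h$. Let $u=Cy$. Applying $C$ gives $v=u+2^JCh$. Hence
$$D(Ru-y)=2^J(Dh-RDCh)$$
is an integer vector divisible by $2^J$. By Lemma 3 its entries are at most $(s+2)\Delta<2^J$ in absolute value. So it is zero, and $u$ is the code of $x$.

The entries of $Ch$ have denominators at most $\Delta$, and
$$\|v/2^J-Ch\|_\infty=\|u\|_\infty/2^J<1/(2\Delta^2).$$
By (1), $\mathrm{Round}(v/2^J)=Ch$. The predicted code is therefore $u$, and (2) applies.

Now count the requests in one epoch. All codes, and hence all vectors $v$, lie in $D^{-1}\mathbb Z^n$. So for $j\ge1$ the keys of $\Lambda_j$, taken modulo $2^{j+1}$, lie in a group of order $(D^22^{j+1})^{n^2}$. For $j=0$ they lie in a group of order $2^{L+1}$. A key is added only if it is outside the subgroup generated by the earlier keys, so each addition at least doubles that subgroup. The number of additions is at most
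$$L+1+Jn^2(J+2\log_2\Delta)=O(L+s^4\log^2s).$$
At most one further request ends the epoch, and there are at most $s+1$ epochs.

All lists and stored numbers have polynomial size. After clearing denominators, each congruence test is a system of linear equations over the integers, which can be solved in polynomial time (Kannan and Bachem, 1979). □

## 9 Using the Predictor to Find the Linkage

We first apply the standard conversion from mistake bounds to random populations.

**Corollary 10** *(Population Size)* *Let $f$ be a threshold or parity landscape, assume (G), and let $M$ be the bound of Theorem 7 or Theorem 9 respectively. Let $\mathcal D$ be any distribution on $\mathcal B$. From*
$$(M+1)\left\lceil\epsilon^{-1}\ln\frac{M+1}{\delta}\right\rceil$$
*independent evaluated strings drawn from $\mathcal D$, one obtains in polynomial time a predictor that, with probability at least $1-\delta$, gives the correct code outside a set of $\mathcal D$-probability $\epsilon$.*

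**Proof:** Count a request as a mistake. Either algorithm recognizes its mistakes and changes its state only when it makes one. Stop when a state survives $\lceil\epsilon^{-1}\ln((M+1)/\delta)\rceil$ consecutive strings. There are at most $M+1$ states. A state with error above $\epsilon$ survives with probability at most $\delta/(M+1)$. □

The predictor can now be probed in place of $f$. The **probe** of a nonempty mask $a$ at a string $x$ is, up to a constant factor, the sum of the values of $f$ over all ways of overwriting $x$ on $a$. Each value is signed by the parity of the bits written. The mask is a **hyperedge** of the linkage hypergraph if some probe of it is nonzero.

We use two facts from Heckendorn and Wright (2004, Theorem 6 and Section 6). First, the hyperedges are the nonempty submasks of the masks of nonzero Walsh coefficients. Second, let $b\supseteq a$ be maximal among the masks of nonzero Walsh coefficients. Then for every setting of the loci outside $b$, some setting of $b\setminus a$ makes the probe of $a$ nonzero.

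**Corollary 11** *(Linkage from a Mutated Population)* *Let $f$ be a sum of $m$ subfunctions of $k$ loci each, with $m$ and $k$ known, and assume (G) for the table entries. Let $\mathcal D$ draw a parent from any fixed distribution and then flip each bit independently with known probability $p\in(0,1/2]$. With probability at least $1-\delta$, the linkage hypergraph can be found from independent evaluated draws from $\mathcal D$ alone. The number of draws and the time are polynomial in $L$, $m$, $p^{-k}$, $1/\delta$ and the bit lengths of $\eta$ and the readings.*

**Proof:** Here $s=m2^k$, and there are fewer than $s$ hyperedges. Put
$$N=\lceil p^{-k}\ln(3s/\delta)\rceil,\qquad \epsilon=\frac{\delta p^k}{3sLN2^k}.$$
Use Corollary 10 to obtain a predictor with error $\epsilon$, with failure probability $\delta/3$. Draw $N$ fresh strings from $\mathcal D$ as backgrounds.

Start from the empty mask. Test every mask of order at most $k$ that is obtained by adding one locus to the empty mask or to an accepted mask. Accept it if the signed sum of the predicted codes is nonzero at some background.

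Suppose the predicted codes in a probe are correct. Their signed sum vanishes exactly when the signed sum $c$ of the feature vectors does. Entry 0 of $c$ is zero and $\|c\|_\infty\le2^k\le H$. By genericity, $c$ vanishes exactly when the probe does.

By the second fact above, a hyperedge has a nonzero probe at a random background with probability at least $p^k$. So with probability at least $1-\delta/3$, every hyperedge has one among the $N$ backgrounds.

At most $sL$ masks of order at most $k$ extend the empty mask or a hyperedge by one locus. Overwriting at most $k$ fixed loci of a draw from $\mathcal D$ gives a distribution bounded pointwise by $p^{-k}\mathcal D$. So the probability that any prediction needed for these masks is wrong is at most $sLN2^k\epsilon p^{-k}=\delta/3$.

Outside the three failure events, induction on the order shows that exactly the hyperedges are accepted. □

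## 10 Why Precision Is Needed

Theorem 7 holds for all threshold features at once as soon as the weights are generic. For weights uniform on $[1,2]$, it uses $O(s^2\log s)$ bits of each fitness value. A guarantee of this form needs nearly $s$ bits.

**Theorem 12** *(Precision Lower Bound)* *Assume that one-way functions exist. Fix $\epsilon\in(0,1)$ and let $\eta=2^{-\lceil s^{1-\epsilon}\rceil}$. Draw $w_1,\dots,w_s$ independently and uniformly from $[1,2]$. No polynomial time algorithm has the following property with probability at least $1/2$ over the weights: for every threshold landscape with these weights, every sequence of strings and all valid readings, it predicts all but polynomially many fitness values to within $1/4$.*

**Proof:** One-way functions give a pseudorandom family of functions $F:\mathcal B\to\{0,1\}$ (Goldreich et al., 1986; Håstad et al., 1999). Each member is computed by a circuit of $g$ AND, OR and NOT gates, where $g\ge L$ is polynomial in $L$. Let $b=g^{\lceil1/\epsilon\rceil}$ and $s=gb+1$. Assign $b$ of the first $s-1$ weights to each gate.

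The $2^b$ subset sums of a gate's weights lie in $[0,2b]$, so two of them differ by at most $4b2^{-b}$. Removing common elements leaves disjoint sets $P$ and $P'$, not both empty, whose sums are that close. Let the features in $P$ equal the value of the gate, those in $P'$ equal its negation, and the gate's other features equal 0. Let the last feature be $F$. Every gate value is a feature or the complement of one, so these are all threshold features.

Choose $w_0$ to cancel the weights in all the sets $P'$. Then for large $L$,
$$|f(x)-w_sF(x)|\le4s2^{-b}\le\eta/2 .$$
So $\tilde wF(x)$ is a valid reading, where $\tilde w$ is a rational number within $\eta/2$ of $w_s$. These readings can be produced from an oracle for $F$ alone. Comparing a prediction that is accurate to $1/4$ with $1/2$ gives $F(x)$.

Suppose the algorithm has mistake bound $M$, and run it on $4M+L$ distinct strings. With probability at least $1/2$ it predicts $F$ correctly on at least three quarters of them. For a truly random function this has probability at most $e^{-L/8}$. This contradicts pseudorandomness. □

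The features in this proof depend on the weights. The theorem does not settle how much precision is needed when the features are fixed first.

## 11 Conclusions

When building blocks have generic weights and fitness is read precisely, their contributions do not obscure one another. The fitness values determine the linear relations among the hidden feature vectors, and those relations suffice for prediction on any population. For threshold features, they define a convex set that lies over the hidden unit cube and on which a learnable score evaluates the circuit. For parities, they allow a congruence modulo 2 to be lifted to an exact identity.

These results establish polynomial bounds and are not practical algorithms. The exponents are large, ordinary measurement noise violates (G), and unweighted problems are not generic. Predicting a function also does not make it easy to optimize.

Three questions remain. The first is the gap between $s^{1-\epsilon}$ and $O(s^2\log s)$ bits of precision. The second is whether threshold and parity gates can be mixed in one hierarchy. The third is whether generic sums of features are learnable whenever the individual features are.
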